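\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}[section]

\newcommand{\real}{\mathbb{R}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rate}{rate}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Nonovershooting Cooperative Output Regulation:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Schmid and Aghbolagh states that a nonovershooting state feedback design remains nonovershooting when it is implemented with fast distributed observers and a small initial estimation error. We show that this is false as stated. Assuming that no component of the nominal tracking error is identically zero, we give a necessary and sufficient condition for the conclusion to hold, with a proof of sufficiency that consists of one convolution estimate. Under the same assumption, the condition can always be met by adjusting the feedback and feedforward gains, without altering the observer gains or the nominal response.
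\end{abstract}

\section{Introduction}

This paper concerns $N$ linear agents
\begin{equation}\label{sys}
\Sigma_i:\begin{cases}
\dot x_i=A_ix_i+B_iu_i+E_iw, \quad x_i(0)=x_{i,0}\\
y_i=C_{y,i}x_i+D_{y,i}u_i+H_{y,i}w\\
e_i=C_{e,i}x_i+D_{e,i}u_i+H_{e,i}w
\end{cases}
\end{equation}
with constant real coefficient matrices. Agent $i$ has state $x_i(t)\in\real^{n_i}$, input $u_i$, measurement $y_i$ and tracking error $e_i$. References and disturbances are collected in the state $w(t)\in\real^q$ of the exosystem
\begin{equation}\label{exo}
\dot w=Sw,\quad w(0)=w_0 .
\end{equation}
Agents $1,\dots,l$ are {\it informed}, meaning that $w$ enters their measurements. The others are {\it uninformed}: they have $H_{y,i}=0$ and learn about $w$ from their neighbours. The aim is to drive every component of every $e_i$ to zero without a change of sign.

Su and Huang solved the asymptotic part of this problem by distributed state feedback \cite{SH12a} and by distributed measurement feedback \cite{SH12b}. For a single plant, Schmid and Ntogramatzidis gave nonovershooting designs for step references \cite{SN10} and for output regulation \cite{SN14}. Schmid and Aghbolagh \cite{SA18} joined the two lines of work. Their main result \cite[Theorem 4.1]{SA18} takes state feedback gains that avoid overshoot from the given initial state, and uses them in the controller of \cite{SH12b} with observers faster than all the state feedback modes. It asserts that overshoot is still avoided whenever the initial estimation error is small enough.

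The argument in \cite{SA18} is the only one we know of. It develops three lemmas on sums of decaying sinusoids, and analyses the responses of the two groups of agents separately. One step, \cite[Lemma 2.3(ii)]{SA18}, claims that the zero state response of a stable system decays at the rate of its input. This is incorrect: $\dot x=-x+e^{-3t}$ with $x(0)=0$ gives $x=(e^{-t}-e^{-3t})/2$. A fast estimation error can therefore excite a slow mode that is absent from the nominal response. As a result the theorem itself is false as stated, and no proof of it in that form is possible.

We prove two results in its place. Both use the hypotheses of \cite{SA18}, and assume that no nominal error component is identically zero, as the argument in \cite{SA18} also requires. Theorem~\ref{main} shows that the asserted conclusion holds if and only if the estimation error cannot bring into an output a mode slower than all those already present there. It thus covers every such instance in which the assertion is true. Theorem~\ref{repair} shows that the remaining instances can all be repaired by retuning gains, so the nonovershooting problem is solvable with no further hypothesis. Identically zero components are dealt with in Remark~\ref{zero}.

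The simplification comes from bounding the effect of the estimation error relative to the nominal response. One inequality does this for all agents and all times. Sinusoids, local extrema and the splitting of the time axis in \cite{SA18} are not needed, and no result of \cite{SA18} or \cite{SH12b} is invoked.

Several ingredients are borrowed. The error coordinates are those of \cite{SH12b,SA18}. The principle that an exponential sum keeps its eventual sign under perturbation when a simple real dominant mode has a nonzero coefficient is familiar from robust positivity problems \cite{N21,V23}. The retuning uses the rank-one eigenvalue shift of Brauer \cite{B52}, known in control from the modal design of Simon and Mitter \cite{SM68}.

Section~\ref{secmath} collects elementary facts, and Section~\ref{secpf} describes the problem and the controller. The theorems are proved in Section~\ref{secps}. Section~\ref{secex} contains the counterexample and its repair, and Section~\ref{secconc} concludes.

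{\bf Notation.} We write $|\cdot|$ for the Euclidean norm and the matrix norm it induces, $\sigma(\cdot)$ for the spectrum, $\otimes$ for the Kronecker product and $\col$ for vertical stacking. The $j$-th component of $e_i$ is $e_{i,j}$, and $\sgn 0=0$. Throughout, $t\ge0$.

\section{Mathematical Preliminaries}\label{secmath}

\subsection{Graph Theory}

Communication is described by a digraph $\gG$ on the nodes $0,1,\dots,N$, where node $0$ is the exosystem. The weight $a_{ij}$ is positive if there is an edge from $j$ to $i$, and zero otherwise. Uninformed agents have $a_{i0}=0$. The Laplacian has entries $\gL_{ii}=\sum_{j\ne i}a_{ij}$ and $\gL_{ij}=-a_{ij}$ for $j\neq i$. As in \cite{SA18}, $\gL_{33}$ is its principal submatrix on the nodes $l+1,\dots,N$. For real $\gamma$, put
\[
S_\gamma=I_{N-l}\otimes S-\gamma\,\gL_{33}\otimes I_q .
\]
If $T^{-1}\gL_{33}T$ is triangular, then conjugation by $T\otimes I_q$ makes $S_\gamma$ block triangular. Reading off the diagonal blocks gives
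\begin{equation}\label{kron}
\sigma(S_\gamma)=\{s-\gamma\theta:\ s\in\sigma(S),\ \theta\in\sigma(\gL_{33})\}.
\end{equation}

\subsection{Sums of exponentials}

\begin{definition}
Let $f(t)=\sum_k\beta_ke^{\lambda_kt}$ be a finite sum with distinct real exponents, whose coefficients are real scalars or real row vectors. Then $\rate(f)$ is the largest $\lambda_k$ with $\beta_k\ne0$. We set $\rate(0)=-\infty$.
\end{definition}

\begin{lemma}\label{lem}
Let $f$ be such a sum, and let $\lambda\in\real$.
\begin{enumerate}
\item[(i)] If $\rate(f)\le\lambda$, then $|f(t)|\le be^{\lambda t}$ for some $b>0$.
\item[(ii)] If $\rate(f)=\lambda$ and $f$ has no zero on $[0,\infty)$, then $|f(t)|\ge ae^{\lambda t}$ for some $a>0$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
In (i), take $b>\sum_k|\beta_k|$. In (ii), the function $e^{-\lambda t}|f(t)|$ is continuous and positive, and has a positive limit at infinity, so its infimum is positive.
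\end{IEEEproof}

\section{Problem formulation}\label{secpf}

The following two problems are those of \cite{SH12b} and \cite{SA18}, respectively.

\begin{problem}\label{P1}
Find control laws for \eqref{sys}--\eqref{exo} under which the closed-loop state matrix for $w=0$ is Hurwitz, and $e_i(t)\to0$ for every $i$ and all initial conditions.
\end{problem}

\begin{problem}\label{P2}
Given $x_{1,0},\dots,x_{N,0}$ and $w_0$, solve Problem~\ref{P1} in such a way that, from these initial states, each $\sgn e_{i,j}(t)$ is constant on $[0,\infty)$.
\end{problem}

\subsection{The distributed measurement feedback controller}

We keep the standing assumptions of \cite{SA18} and their numbering.
\begin{itemize}
\item[(A.1)] $\re s\ge0$ for all $s\in\sigma(S)$.
\item[(A.2)] Each $(A_i,B_i)$ is stabilizable.
\item[(A.3)] Each agent has a solution $(\Pi_i,\Gamma_i)$ of
\begin{equation}\label{reg}
\begin{aligned}
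\Pi_iS&=A_i\Pi_i+B_i\Gamma_i+E_i,\\
0&=C_{e,i}\Pi_i+D_{e,i}\Gamma_i+H_{e,i}.
\end{aligned}
\end{equation}
\item[(A.4)] $\left([\,C_{y,i}\ \ H_{y,i}\,],\left[\begin{smallmatrix}A_i&E_i\\0&S\end{smallmatrix}\right]\right)$ is detectable for $i\le l$.
\item[(A.5)] $(C_{y,i},A_i)$ is detectable for $i>l$.
\item[(A.6)] Every node of $\gG$ can be reached from node $0$.
\end{itemize}
Only (A.3) enters our proofs. The others bear on the existence of gains, which are taken as given both here and in \cite[Theorem 4.1]{SA18}.

In the controller of \cite{SH12b}, agent $i$ holds estimates $\xi_i$ of $x_i$ and $\eta_i$ of $w$, and applies
\begin{equation}\label{u}
u_i=F_i\xi_i+G_i\eta_i .
\end{equation}
Write $\Delta_i=C_{y,i}\xi_i+D_{y,i}u_i+H_{y,i}\eta_i-y_i$. The estimates of an informed agent obey
\begin{equation}\label{inf}
\begin{aligned}
\dot\xi_i&=A_i\xi_i+B_iu_i+E_i\eta_i+L_{1,i}\Delta_i,\\
\dot\eta_i&=S\eta_i+L_{2,i}\Delta_i ,
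\end{aligned}
\end{equation}
and those of an uninformed agent obey
\begin{equation}\label{uninf}
\begin{aligned}
\dot\xi_i&=A_i\xi_i+B_iu_i+E_i\eta_i+L_i\Delta_i,\\
\dot\eta_i&=S\eta_i+\gamma\textstyle\sum_{j=1}^Na_{ij}(\eta_j-\eta_i).
\end{aligned}
\end{equation}
We call $L_{1,i}$, $L_{2,i}$, $L_i$ and $\gamma>0$ the {\it observer gains}.

\subsection{Nonovershooting nominal design}

Put $\tilde x_{i,0}=x_{i,0}-\Pi_iw_0$ and
\[
\tilde A_i=A_i+B_iF_i,\quad \tilde C_i=C_{e,i}+D_{e,i}F_i,\quad K_i=[\,F_i\ \ G_i\,].
\]
The {\it nominal} state, input and error of agent $i$ are
\begin{equation}\label{nom}
\tilde x_i(t)=e^{\tilde A_it}\tilde x_{i,0},\quad \tilde u_i=F_i\tilde x_i,\quad \tilde e_i=\tilde C_i\tilde x_i .
\end{equation}
The gains $F_i$, which may be sought by the methods of \cite{SN10}, are required in \cite{SA18} to have two properties.
\begin{itemize}
\item[(A.7)] Each $\tilde A_i$ has $n_i$ distinct negative real eigenvalues.
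\item[(A.8)] Each $\sgn\tilde e_{i,j}(t)$ is constant on $[0,\infty)$.
\end{itemize}
By (A.8), a nominal error component either has no zero or is identically zero. The argument of \cite{SA18} presupposes the first alternative, which is a hypothesis of its Lemma 2.4.

\section{Problem Solution}\label{secps}

Under (A.7), let $\lambda_0$ be the smallest of all the eigenvalues of $\tilde A_1,\dots,\tilde A_N$. For $i\le l$, define
\[
A_{cc,i}=\begin{bmatrix}A_i+L_{1,i}C_{y,i}&E_i+L_{1,i}H_{y,i}\\ L_{2,i}C_{y,i}&S+L_{2,i}H_{y,i}\end{bmatrix}.
\]
We call the controller \eqref{u}--\eqref{uninf} {\it admissible} if (A.7)--(A.8) hold, if
\begin{equation}\label{G}
G_i=\Gamma_i-F_i\Pi_i\quad\text{for all } i,
\end{equation}
and if there is a $\mu_0<\lambda_0$ such that all eigenvalues of
\begin{equation}\label{obs}
A_{cc,i}\ \ (i\le l),\qquad S_\gamma,\qquad A_i+L_iC_{y,i}\ \ (i>l)
\end{equation}
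have real part at most $\mu_0$. In view of \eqref{kron}, these are the hypotheses on the controller in \cite[Theorem 4.1]{SA18}, except that we allow repeated observer eigenvalues.

The estimation error of agent $i$ is
\[
\eps_i=\col(\eps_i^x,\eps_i^w)=\col(\xi_i-x_i,\ \eta_i-w).
\]
Let $\eps=\col(\eps_1,\dots,\eps_N)$ and $\eps_0=\eps(0)$. The assertion of \cite{SA18} is that an admissible controller solves Problem~\ref{P2} for all sufficiently small $\eps_0$.

Let $c_{i,j}$ and $d_{i,j}$ be the $j$-th rows of $\tilde C_i$ and $D_{e,i}K_i$, and put
\[
h_{i,j}(t)=c_{i,j}\,e^{\tilde A_it}B_iK_i .
\]
For a fixed agent, (A.7) gives $e^{\tilde A_it}=\sum_{k=1}^{n_i}e^{\lambda_kt}v_kr_k$, where the columns $v_k$ and the rows $r_k$ are dual bases of real right and left eigenvectors. Hence
\begin{align}
\tilde e_{i,j}(t)&=\textstyle\sum_k(c_{i,j}v_k)(r_k\tilde x_{i,0})\,e^{\lambda_kt},\label{modee}\\
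h_{i,j}(t)&=\textstyle\sum_k(c_{i,j}v_k)(r_kB_iK_i)\,e^{\lambda_kt}.\label{modeh}
\end{align}
The condition missing from \cite{SA18} compares these two sums.
\begin{itemize}
\item[(A.9)] $\rate(h_{i,j})\le\rate(\tilde e_{i,j})$ for all $i$ and $j$.
\end{itemize}

\begin{theorem}\label{main}
Let \eqref{sys}--\eqref{exo} satisfy (A.1)--(A.6), and fix the initial states $x_{i,0}$ and $w_0$. Every admissible controller solves Problem~\ref{P1}. If no $\tilde e_{i,j}$ is identically zero, then the controller solves Problem~\ref{P2} for all sufficiently small $\eps_0$ if and only if (A.9) holds. In that case there is a $\kappa>0$ such that
\begin{equation}\label{rel}
|e_{i,j}(t)-\tilde e_{i,j}(t)|\le\kappa\,|\eps_0|\,|\tilde e_{i,j}(t)|
\end{equation}
for all $i$, $j$, $\eps_0$ and $t\ge0$.
\end{theorem}

\begin{IEEEproof}
{\it The closed loop.} Subtract \eqref{sys}--\eqref{exo} from \eqref{inf}--\eqref{uninf}. For $i\le l$ this gives $\dot\eps_i=A_{cc,i}\eps_i$. For $i>l$, since $H_{y,i}=0$ and $a_{i0}=0$, it gives
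\begin{align*}
\dot\eps_i^w&=S\eps_i^w-\gamma\textstyle\sum_{j=1}^N\gL_{ij}\eps_j^w,\\
\dot\eps_i^x&=(A_i+L_iC_{y,i})\eps_i^x+E_i\eps_i^w .
\end{align*}
Thus $\dot\eps=M\eps$ for a constant matrix $M$. List the informed errors first, then the uninformed $\eps_i^w$, then the uninformed $\eps_i^x$. In this order $M$ is block triangular, with diagonal blocks \eqref{obs}. Fix $\mu\in(\mu_0,\lambda_0)$. Then $M-\mu I$ is Hurwitz, so for some $m>0$,
\begin{equation}\label{decay}
|\eps(t)|\le m\,e^{\mu t}|\eps_0| .
\end{equation}
Let $z_i=x_i-\Pi_iw$. By \eqref{G}, $u_i=F_iz_i+\Gamma_iw+K_i\eps_i$, and then \eqref{reg} yields
\begin{equation}\label{z}
\dot z_i=\tilde A_iz_i+B_iK_i\eps_i,\qquad e_i=\tilde C_iz_i+D_{e,i}K_i\eps_i .
\end{equation}
The system for $(z_1,\dots,z_N,\eps)$ is block triangular with Hurwitz diagonal blocks, so $e_i(t)\to0$. For $w=0$ it is the closed loop in new linear coordinates. Hence Problem~\ref{P1} is solved.

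Now fix $i$ and $j$, and omit these indices from $h_{i,j}$ and $d_{i,j}$. As $z_i(0)=\tilde x_{i,0}$, variation of constants in \eqref{z} gives
\begin{equation}\label{conv}
e_{i,j}(t)-\tilde e_{i,j}(t)=d\,\eps_i(t)+\int_0^th(t-s)\,\eps_i(s)\,\mathrm{d}s .
\end{equation}
Let $\lambda=\rate(\tilde e_{i,j})$. Since $\tilde e_{i,j}\not\equiv0$, we have $\lambda\ge\lambda_0>\mu$, and $\tilde e_{i,j}$ has no zero by (A.8).

{\it Sufficiency.} Under (A.9), Lemma~\ref{lem} gives $|h(t)|\le be^{\lambda t}$ and $|\tilde e_{i,j}(t)|\ge ae^{\lambda t}$. Since $\int_0^te^{\lambda(t-s)}e^{\mu s}\,\mathrm{d}s\le e^{\lambda t}/(\lambda-\mu)$, it follows from \eqref{decay} and \eqref{conv} that
\begin{equation}\label{est}
\frac{|e_{i,j}(t)-\tilde e_{i,j}(t)|}{|\tilde e_{i,j}(t)|}
\le\frac ma\Big(|d|+\frac b{\lambda-\mu}\Big)|\eps_0| .
\end{equation}
This is \eqref{rel}, with $\kappa$ the largest of these finitely many constants. If $|\eps_0|<1/\kappa$, each $e_{i,j}$ therefore has the constant sign of $\tilde e_{i,j}$.

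{\it Necessity.} Suppose that $\nu=\rate(h)>\lambda$, and let $\beta\ne0$ be the coefficient of $e^{\nu t}$ in $h$. The function $e^{-\nu t}h(t)$ is bounded and tends to $\beta$, while $e^{-\nu t}\eps_i(t)$ decays exponentially. Multiplying \eqref{conv} by $e^{-\nu t}$ and using dominated convergence, we find
\begin{align*}
\lim_{t\to\infty}e^{-\nu t}e_{i,j}(t)&=\beta\int_0^\infty e^{-\nu s}\eps_i(s)\,\mathrm{d}s\\
&=\beta J_i(\nu I-M)^{-1}\eps_0,
\end{align*}
where $J_i$ is the coordinate projection $\eps\mapsto\eps_i$. As $J_i$ is onto, the limit is a nonzero linear function of $\eps_0$. So there are arbitrarily small $\eps_0$ for which its sign is opposite to that of $\tilde e_{i,j}(0)$. But $e_{i,j}(0)=\tilde e_{i,j}(0)+d\,\eps_i(0)$ has the sign of $\tilde e_{i,j}(0)$ for all small $\eps_0$. For these initial errors, $e_{i,j}$ takes both signs.
\end{IEEEproof}

\begin{remark}\label{generic}
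Condition (A.9) involves neither the graph nor the observer gains, so each agent can test it alone. By \eqref{modee}--\eqref{modeh}, it holds for agent $i$ whenever all $r_k\tilde x_{i,0}$ are nonzero. For a given $F_i$, it can thus fail only when $\tilde x_{i,0}$ lies on one of $n_i$ hyperplanes. It also holds if no $\tilde e_{i,j}$ is identically zero and (A.8) persists, with the same $F_i$, for all initial states near $\tilde x_{i,0}$. Indeed, if $c_{i,j}v_k\ne0$ for some $\lambda_k>\rate(\tilde e_{i,j})$, then adding a suitable small multiple of $v_k$ to $\tilde x_{i,0}$ reverses the sign of $\tilde e_{i,j}$ for large $t$ but not at $t=0$.
\end{remark}

When (A.9) fails, the modes responsible are controllable and play no part in the nominal motion. They can therefore be moved without affecting it.

\begin{theorem}\label{repair}
Let \eqref{sys}--\eqref{exo} satisfy (A.1)--(A.6), and fix $x_{i,0}$ and $w_0$. Suppose that an admissible controller is given, and that no $\tilde e_{i,j}$ is identically zero. Then there is an admissible controller, with the same observer gains and the same nominal signals \eqref{nom}, that solves Problem~\ref{P2} for all sufficiently small $\eps_0$.
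\end{theorem}

\begin{IEEEproof}
Keep $\lambda_0$ and $\mu_0$ at their values for the given controller, and fix $i$. Suppose that $\tilde A_i$ has an eigenvalue $\lambda_k$ with
\begin{equation}\label{bad}
\lambda_k\ge\lambda_0,\qquad r_k\tilde x_{i,0}=0,\qquad r_kB_i\ne0 .
\end{equation}
Choose $\lambda'\in(\mu_0,\lambda_0)\setminus\sigma(\tilde A_i)$ and a column $f$ with $r_kB_if=\lambda'-\lambda_k$. Replace $F_i$ by $F_i+fr_k$. The gain is unchanged on $\ker r_k$, which contains the other right eigenvectors and the whole trajectory $\tilde x_i$. Hence the other eigenvalues and the signals \eqref{nom} are unchanged. The remaining eigenvalue becomes $\lambda'$, because
\[
r_k(\tilde A_i+B_ifr_k)=\lambda'r_k .
\]
Repeat this step, with the new eigenvectors, for as long as \eqref{bad} has a solution. Each step removes an eigenvalue from $[\lambda_0,0)$, so there are at most $n_i$ steps. Do this for every agent, and recompute $G_i$ from \eqref{G}. The eigenvalues of each $\tilde A_i$ are still distinct and lie in $(\mu_0,0)$, so the new controller is admissible.

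Now take any eigenvalue $\lambda_k>\rate(\tilde e_{i,j})$ of the new $\tilde A_i$. As $\tilde e_{i,j}$ is unchanged and nonzero, $\lambda_k>\lambda_0$. By \eqref{modee}, either $c_{i,j}v_k=0$ or $r_k\tilde x_{i,0}=0$. In the second case $r_kB_i=0$, since \eqref{bad} has no solution. In both cases the $k$-th term of \eqref{modeh} vanishes. Thus (A.9) holds, and Theorem~\ref{main} applies.
\end{IEEEproof}

\begin{remark}\label{zero}
The proof of Theorem~\ref{main} treats each component separately, so its criterion applies to every nonzero $\tilde e_{i,j}$ even if others vanish. If $\tilde e_{i,j}\equiv0$, then \eqref{conv} reads $e_{i,j}(t)=\phi(t)\eps_0$ for a row vector $\phi(t)$. Two linear forms agree in sign near the origin exactly when one is a positive multiple of the other. So this component has constant sign for all small $\eps_0$ if and only if every $\phi(t)$ is a positive multiple of $\phi(0)$. Section~\ref{secex} shows that this may fail for all admissible controllers, so such components cannot be allowed in Theorem~\ref{repair}.
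\end{remark}

\section{Example}\label{secex}

Take $N=2$ and $l=1$, with the graph $0\to1\to2$ and unit weights, so that $\gL_{33}=1$. Let $q=1$, $S=0$ and $w_0=1$. Both agents have $x_i(t)\in\real^2$ and
\[
\dot x_i=u_i,\qquad e_i=[\,1\ \ 1\,]\,x_i-w,\qquad x_{i,0}=\col(1,1).
\]
The measurements are $y_1=\col(x_1,w)$ and $y_2=x_2$. Then (A.1)--(A.6) hold, with $\Pi_i=\col(1,0)$ and $\Gamma_i=0$. Choose
\begin{gather*}
F_i=\diag(-1,-2),\qquad G_i=\col(1,0),\qquad\gamma=6,\\
\col(L_{1,1},L_{2,1})=-\diag(4,5,3),\quad L_2=-\diag(4,5).
\end{gather*}
We have $\tilde x_{i,0}=\col(0,1)$, $\tilde e_i(t)=e^{-2t}>0$ and $\lambda_0=-2$. The matrices \eqref{obs} are $-\diag(4,5,3)$, $-6$ and $-\diag(4,5)$, each with distinct eigenvalues. All hypotheses of \cite[Theorem 4.1]{SA18} therefore hold, with $\mu_0=-3$.

Let $\eta_1(0)=1-2\delta$, and let all other initial estimates be exact. Then $\eps_1^x\equiv0$ and $\eps_1^w(t)=-2\delta e^{-3t}$. Solving \eqref{z} gives
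\[
z_1(t)=\col\big(-\delta(e^{-t}-e^{-3t}),\ e^{-2t}\big),
\]
and so
\begin{equation}\label{counter}
e_1(t)=e^{-2t}\,(1-2\delta\sinh t).
\end{equation}
This changes sign for every $\delta>0$, which disproves \cite[Theorem 4.1]{SA18} as stated. Condition (A.9) fails here, since
\[
h_{i,1}(t)=[\,-e^{-t}\quad -2e^{-2t}\quad e^{-t}\,]
\]
has rate $-1$, while $\tilde e_i$ has rate $-2$. By Theorem~\ref{main}, faster observers would not help.

The procedure of Theorem~\ref{repair} moves the eigenvalue $-1$. With $\lambda'=-5/2$ it gives $F_i=\diag(-5/2,-2)$ and $G_i=\col(5/2,0)$. Both agents now avoid overshoot for all sufficiently small $\eps_0$. For the initial error used above, \eqref{counter} is replaced by
\[
e_1(t)=e^{-2t}\big(1-10\delta(e^{-t/2}-e^{-t})\big),
\]
which is positive for all $t$ whenever $\delta<2/5$.

Finally, change the initial states to $x_{i,0}=\col(0,1)$, so that $\tilde x_{i,0}=\col(-1,1)$. This is an eigenvector of $F_i=\left[\begin{smallmatrix}-1&1\\0&-2\end{smallmatrix}\right]$. With \eqref{G} and the same observer gains, this $F_i$ gives an admissible controller with $\tilde e_i\equiv0$. Under any admissible controller, $e_2(0)=0$ and
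\[
\dot e_2(0)=[\,1\ \ 1\,]\big(F_2\xi_2(0)+G_2\eta_2(0)\big),
\]
where $F_2=\tilde A_2$ is invertible. Hence there are arbitrarily small errors in $\xi_2(0)$ for which $\dot e_2(0)\ne0$, and then $\sgn e_2$ is not constant. This proves the last claim of Remark~\ref{zero}.

\section{Conclusion}\label{secconc}

Fast observers and a small initial estimation error do not by themselves preserve a nonovershooting response. For admissible controllers with no identically zero nominal error component, they do so exactly when (A.9) holds. The single estimate \eqref{est} proves sufficiency, and also supplies a tolerance $1/\kappa$ for the initial estimation error. In the same setting, at most $n_i$ rank-one changes to each $F_i$ enforce (A.9) and leave the nominal response intact.

\end{document}
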